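# Online Learning from Noisy Copies for General Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider online learning when each example can be seen only through independent noisy copies. The noise has mean zero and a known variance bound, but is otherwise chosen by an adaptive adversary, and the learner has a budget on the expected number of copies. For binary classification with noisy instances and exact labels, we determine the minimax regret of every class of $[-1,1]$-valued functions up to a factor $O(\log^2T)$, where $T$ is the horizon. The answer is given by the sequential Rademacher complexities of the class and of its increments between nearby points. In particular, a class is learnable if and only if it is learnable without noise and the differences of its members are uniformly equicontinuous. For the absolute loss with noisy labels, we determine the minimax regret of every class of bounded 1-Lipschitz functions, up to logarithmic factors and an additive constant, in terms of sequential fat-shattering dimension. We derive nearly tight rates for kernels, Hölder classes and two-layer networks, also under the squared and logistic losses with exact binary labels. Our general algorithm is not computationally efficient.

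## I. Introduction

When training data come from physical measurements, accuracy can often be bought by repetition. A laboratory can assay a specimen several times, and a sensor can be polled again. Each repetition has a cost, so the learner must choose between seeing many examples coarsely and seeing a few of them well. Its predictions, meanwhile, are judged on the true examples.

Cesa-Bianchi, Shalev-Shwartz and Shamir [1] modeled this as an online game in which an adversary chooses both the examples and the noise distributions. They showed that one copy per example is in general insufficient. They also showed that a random number of copies with constant mean gives $O(\sqrt T)$ regret for dot-product and Gaussian kernels under analytic convex losses. Their estimators rely on power series. They left open what happens for non-smooth losses, and whether nonlinear predictors lead to stronger lower bounds.

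Behind these questions lies a more basic one: which classes can be learned from noisy data, and at what rate? Without noise, sequential Rademacher complexity gives the answer [2]. This paper gives its counterpart for noisy data.

Suppose the noise variance is at most $\sigma^2$ and the learner may request $mT$ copies in expectation. If it spent them all on $n$ examples, it could locate each to within about

$$r_n=\sigma\sqrt{n/(mT)} .$$

We consider the complexity, over $n$ rounds, of the changes in loss caused by moving an example a distance $r_n$. We multiply this by $T/n$, maximize over $n$, and add the noise-free complexity. Calling the result $\Lambda_T$, we prove the following.

*Any bounded convex loss:* Every class can be learned with regret $O(\Lambda_T\log^2T)$ (Theorem 1).

*Classification with exact labels:* For every class, an adaptive adversary can force regret $\Lambda_T/75$. This holds even if the learner predicts outside the class and chooses its queries adaptively (Theorem 2). It yields a characterization of learnability (Corollary 1).

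*Absolute loss with noisy labels:* For every bounded 1-Lipschitz class, the noise contributes $\inf_\alpha\{\alpha T+\sigma\sqrt{T\,\mathrm{fat}_\alpha/m}\}$ to the minimax regret, up to logarithmic factors and an additive constant (Theorem 3). Without noise, chaining improves such single-scale bounds polynomially. With noise, it cannot.

As applications, with exact labels and fixed $\sigma$ and $m$, Hölder classes in dimension $d$ have the regret exponent of noise-free classification in dimension $d+2$. Norm-bounded two-layer networks in unrestricted dimension have regret $\tilde\Theta(T^{3/4})$ with ReLU units and $\tilde\Theta(\sqrt T)$ with tanh units.

### Related Work

The closest work is [1], whose oracle model we use. Its query counts have exponentially decaying tails, whereas we constrain only their expectation. The noise-free theory is due to Ben-David, Pál and Shalev-Shwartz [4] for binary classes, and to Rakhlin, Sridharan and Tewari [2], [3] for real-valued ones. We use their device of repeating each node of a tree over a block of rounds. Rademacher averages of differences also arise for constrained adversaries [5]. Querying only on random rounds comes from label-efficient prediction [6].

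Our loss estimator is a randomized multilevel Monte Carlo estimator [7], [8]. Such estimators have been used for stochastic optimization with biased gradients [9]. Liu [10] uses multilevel corrections to estimate the distribution of scalar means of i.i.d. subjects, and proves that the minimax Wasserstein error from $N$ measurements is of order $N^{-1/3}$. That paper also treats vector observations. Its problem is uniform estimation over Lipschitz functions, and its scalar exponent agrees with our Hölder example for $\beta=d=1$. Nguyen [11] obtains sharp sampling costs for particular functionals of a conditional mean. We know of no earlier matching regret bounds for general classes in the noisy-copy model. Further techniques are credited where we use them.

## II. Framework and Notation

Instances lie in a Borel subset $\mathcal X$ of a separable Hilbert space. The class $\mathcal F$ is a nonempty set of Borel functions $\mathcal X\to[-1,1]$. An example is $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$. The loss $\ell(a,y)$ is bounded, Borel, and convex in $a\in[-1,1]$.

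In round $t=1,\dots,T$, the learner picks $h_t:\mathcal X\to[-1,1]$. The adversary then picks an example $z_t$ and a noise distribution with mean zero and expected squared norm at most $\sigma^2$. It may randomize, and may use the whole past, including the copies already released. The learner does not see $z_t$ or its loss. It calls an oracle $N_t\ge0$ times, deciding adaptively when to stop. Each call returns $z_t$ plus fresh noise.

We use two versions of the model, each with a distance $\rho$ on examples.

*Exact labels:* Here $\mathcal Y=\{\pm1\}$ and only the instance is perturbed. We set $\rho(z,z')=\|x-x'\|$ if $y=y'$, and $\rho(z,z')=\infty$ otherwise.

*Noisy labels:* Here $\mathcal Y=[-1,1]$ and both components may be perturbed. We set $\rho(z,z')^2=\|x-x'\|^2+|y-y'|^2$.

Throughout, $\sigma>0$, and $T\ge2$ and $m\ge1$ are integers. The minimax regret is

$$R_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{t=1}^T\ell(h_t(x_t),y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f(x_t),y_t)\Big],$$

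where the learner must satisfy $\mathbb E\sum_tN_t\le mT$ against every adversary. If the regret is not measurable, we use outer expectation.

For a bounded function $u:\mathcal F\to\mathbb R$, let $M(u)=\sup_fu(f)$. Let $K$ be a uniformly bounded set of such functions. A *$K$-valued tree* of depth $n$ is a sequence $k_1,\dots,k_n$ in which $k_i\in K$ is a function of signs $\varepsilon_1,\dots,\varepsilon_{i-1}$. With independent uniform signs, the sequential Rademacher complexity is

$$\mathrm{Rad}_n(K)=\sup_{\text{trees}}\ \mathbb E\,M\Big(\sum_{i=1}^n\varepsilon_ik_i\Big).$$

We write $\mathrm{Rad}_n(\mathcal F)$ when $K$ consists of the evaluations $f\mapsto f(x)$. Each example has a loss vector $g_z(f)=\ell(f(x),y)$. Let

$$G=\{g_z:z\in\mathcal Z\},\qquad D_r=\{g_z-g_{z'}:\rho(z,z')\le r\}.$$

Our complexity measure is

$$\Lambda_T=\mathrm{Rad}_T(G)+\max_{1\le n\le T}\frac Tn\,\mathrm{Rad}_n(D_{r_n}),\qquad r_n=\sigma\sqrt{\frac n{mT}}. \tag{1}$$

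An $\mathcal X$-valued tree $(x_i)$ is *$\alpha$-shattered* if there is a real-valued tree $(s_i)$ such that, for each sign sequence, some $f\in\mathcal F$ satisfies $\varepsilon_i(f(x_i)-s_i)\ge\alpha/2$ for all $i$. The largest depth of such a tree is $\mathrm{fat}_\alpha$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

## III. Techniques

We first describe the main ideas informally.

### A. Sampling Increments

Let $\hat z_j$ estimate $z$ from about $m2^j$ copies. Then

$$g_{\hat z_J}=g_{\hat z_0}+\sum_{j=1}^J\big(g_{\hat z_j}-g_{\hat z_{j-1}}\big).$$

The learner can afford the $j$th term in about $n=T2^{-j}$ rounds, and must weight it by $T/n$. This term is an increment over a distance of about $r_n$, which explains the form of (1).

### B. One Potential for All Scales

A separate learner for each scale would not suffice, since one prediction must serve them all. We instead build a convex potential whose second differences are controlled along increments of every scale, and predict with an approximate subgradient. This adapts Pisier's martingale renorming [12], used for mirror descent in [13], and the random playouts of [14].

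### C. Canceling What the Learner Knows

A natural lower bound hides a sign $\varepsilon$ for a block of rounds. The sign decides which of two nearby instances tends to get the positive label. This construction fails for general classes. Some information always leaks, and a learner that predicts $+1$ and $-1$ at the two instances can gain far more from it than any slowly varying comparator gains from knowing $\varepsilon$.

Our adversary computes the learner's posterior mean $\mu$ of $\varepsilon$, and biases the data by $(\varepsilon-\mu)/2$. The learner then has exactly zero advantage, while a comparator that knows $\varepsilon$ keeps an advantage proportional to $1-\mu^2$. The informed trader in Kyle's model [15] conceals information in a similar way.

The learner could still spend its budget on the blocks that matter most to the comparator. We show that the value it can remove in this way is itself bounded by a Rademacher complexity at a shorter horizon.

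## IV. Learning an Arbitrary Class

Let $J=\lceil\log_2T\rceil$, $L=\lceil8\ln T\rceil$ and $B=338L(J+1)$. For $0\le j\le J$, set

$$\delta_j=\frac{\sigma}{\sqrt{m2^j}},\qquad p_j=\frac{2^{-j}}B,\qquad n_j=\lceil Tp_j\rceil,\qquad \lambda_j=\frac{\mathrm{Rad}_{n_j}(K_j)}{n_jp_j},$$

where $K_0=G$ and $K_j=D_{\delta_j}$ for $j\ge1$.

A *playout* is a finite binary tree whose internal nodes carry pairs $(j,k)$ with $k\in K_j$. Its leaves may have different depths, and a single leaf is allowed. Independent uniform signs select a path with labels $(j_i,k_i)$. Define

$$\Phi(u)=\sup_{\text{playouts}}\ \mathbb E\Big[M\Big(u+\sum_i\frac{\varepsilon_ik_i}{p_{j_i}}\Big)-\sum_i\lambda_{j_i}\Big]. \tag{2}$$

Given $\eta>0$, choose a playout within $\eta/2$ of this supremum. At each leaf, choose $f\in\mathcal F$ within $\eta/2$ of the supremum defining $M$. Let $q[u]$ be the distribution of the function at the random leaf.

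Fix an enumerated countable $\rho$-dense subset $\mathcal Z_0$ of $\mathcal Z$. We estimate examples by a standard median-of-means rule (see [16]).

> **Subroutine** $\mathrm{Locate}(j)$
>
> 1. Form $L$ averages, each from $225m2^j$ fresh copies.
> 2. Return the first point of $\mathcal Z_0$ within distance $\delta_j/5$ of more than half of them. If there is none, return a fixed point of $\mathcal Z_0$.

> **Algorithm 1** (parameter $\eta>0$)
>
> Set $u_1=0$. For $t=1,\dots,T$:
>
> 1. Let $q_t=q[u_t]$, and predict with $h_t=\sum_fq_t(f)f$.
> 2. Select level $j$ with probability $p_j$. With the remaining probability, select none and set $v_t=0$.
> 3. If $j=0$, let $z=\mathrm{Locate}(0)$ and $v_t=g_z/p_0$.
> 4. If $j\ge1$, let $z=\mathrm{Locate}(j)$ and $z'=\mathrm{Locate}(j-1)$. Set $v_t=(g_z-g_{z'})/p_j$ if $\rho(z,z')\le\delta_j$, and $v_t=0$ otherwise.
> 5. Set $u_{t+1}=u_t-v_t$.

**Theorem 1.** *In either model, for every class and every bounded convex loss, Algorithm 1 makes at most $m$ oracle calls per round in expectation. Its expected regret is at most $(14\sqrt B+8)(J+1)\Lambda_T+\eta T$. Hence $R_T\le C\Lambda_T\log^2T$ for an absolute constant $C$.*

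The proof is in Subsection VIII-B. The predictions lie in $\mathcal F$ whenever $\mathcal F$ is convex. We make no claim that (2) can be computed efficiently.

## V. Can the Regret Be Improved?

### A. Classification

Consider exact labels and the loss $\ell(a,y)=(1-ay)/2$. This is the probability of a mistake when predicting a random label with mean $a$. Here $\mathrm{Rad}_T(G)=\mathrm{Rad}_T(\mathcal F)/2$, and $D_r$ consists of the maps $f\mapsto(f(x)-f(x'))/2$ with $\|x-x'\|\le r$.

**Theorem 2.** *For classification with exact labels against an adaptive adversary, and for every $\mathcal X,\mathcal F,\sigma,m$ and $T$,*

$$\frac{\Lambda_T}{75}\ \le\ R_T\ \le\ C\Lambda_T\log^2T,$$

*where $C$ is an absolute constant.*

The proof is in Subsection VIII-C. It assumes no convexity, smoothness or bound on dimension.

**Corollary 1.** *In the setting of Theorem 2, fix $\sigma$ and $m$. Then $R_T=o(T)$ if and only if both of the following hold:*

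1. *$\mathrm{Rad}_T(\mathcal F)=o(T)$, that is, $\mathcal F$ is online learnable without noise.*
2. *The family $\{f-f':f,f'\in\mathcal F\}$ is uniformly equicontinuous.*

*Proof:* The quantity $4\,\mathrm{Rad}_1(D_r)$ is the common modulus of continuity of the differences. Necessity follows from the first term of (1) and its $n=1$ term. For sufficiency, Lemma 1(a) below gives

$$\mathrm{Rad}_n(D_{r_n})/n\le\min\{\mathrm{Rad}_1(D_{r_n}),\ \mathrm{Rad}_n(\mathcal F)/n\}.$$

The first entry tends to zero uniformly over $n\le\sqrt T$, and the second over $n>\sqrt T$. ∎

### B. Regression with the Absolute Loss

For Lipschitz classes with noisy labels, the answer takes a combinatorial form. Let

$$\Gamma_T=\mathrm{Rad}_T(\mathcal F)+\inf_{\alpha>0}\Big\{\alpha T+\sigma\sqrt{T\,\mathrm{fat}_\alpha/m}\Big\}.$$

**Theorem 3.** *Consider noisy labels and $\ell(a,y)=|a-y|$. If every $f\in\mathcal F$ is 1-Lipschitz, then for absolute constants $c,C>0$,*

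$$\frac{c\,(\Gamma_T-1)}{\sqrt{\log T}}\ \le\ R_T\ \le\ C(\Gamma_T+1)\log^{7/2}T .$$

*The lower bound does not need the Lipschitz assumption. It holds for an oblivious adversary that only adds $\mathcal N(0,\sigma^2)$ noise to the labels.*

The proof is in Subsection VIII-D. If $\mathrm{fat}_\alpha\asymp\alpha^{-p}$ for small $\alpha$, and $\sigma,m$ are fixed, the regret is $\tilde\Theta(T^{1-1/(p+2)})$. The noise-free regret is $\tilde\Theta(T^{1-1/\max\{2,p\}})$ [2]. Thus noise worsens the exponent for every $p>0$.

## VI. Examples

In this section labels are exact and $\sigma,m$ are fixed. Constants may depend on them, on the class and on the loss.

*Kernels:* Let $\mathcal X$ be convex. Let $\mathcal F$ be the unit ball of the reproducing kernel Hilbert space of a continuous, nonconstant kernel whose feature map satisfies $\|\Psi(x)\|=1$. Put $\omega(r)=\sup_{\|x-x'\|\le r}\|\Psi(x)-\Psi(x')\|$.

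*Hölder classes:* Let $\mathcal F$ be the unit Hölder ball of smoothness $\beta>0$ on $[0,1]^d$.

*Two-layer networks:* Let $\mathcal X$ be the unit ball of $\ell_2$. Let $\mathcal F$ be the absolutely convex hull of the units $x\mapsto\tau(\langle w,x\rangle)$, $\|w\|\le1$, where $\tau$ is ReLU or tanh.

**Corollary 2.** *For classification, these classes have the following minimax regret, up to logarithmic factors.*

| Class | Without noise | With noise |
|---|---|---|
| Kernel | $\sqrt T$ | $T\,\omega(T^{-1/2})$ |
| Hölder | $T^{\max\{1/2,\,1-\beta/d\}}$ | $T^{\max\{1/2,\,1-\beta/(d+2)\}}$ |
| ReLU network | $\sqrt T$ | $T^{3/4}$ |
| tanh network | $\sqrt T$ | $\sqrt T$ |

*The last column also holds for every loss $\phi(ya)$ with $\phi\in C^2(\mathbb R)$ convex and $\phi'(0)<0$. This includes the squared, logistic and exponential losses.*

The proof is in Subsection VIII-E. For instance, the Gaussian kernel has regret $\tilde\Theta(\sqrt T)$, while the Laplace kernel $e^{-\|x-x'\|}$ has regret $\tilde\Theta(T^{3/4})$.

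## VII. Conclusions and Future Work

Against an adaptive adversary, the cost of instance noise in online classification is determined, up to logarithms, by the complexity of local increments. For Lipschitz regression with the absolute loss and noisy labels, it is determined by shattering at a single scale.

Several questions remain. For curved losses, Theorem 1 is nearly tight in our examples but not for every class: with a single instance and exact labels, the squared loss allows logarithmic regret. A general characterization would have to account for curvature. The lower bound of Theorem 2 uses adaptivity, and we do not claim it for oblivious adversaries. We have also not determined the optimal logarithmic factors.

## VIII. Proofs

### A. Preliminary Results

**Lemma 1.** *Let $K$ be a uniformly bounded set of functions on $\mathcal F$.*

*(a) $\mathrm{Rad}_n(K)$ is nonnegative, nondecreasing and subadditive in $n$. Moreover, $\mathrm{Rad}_n(D_r)\le2\,\mathrm{Rad}_n(G)$.*

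*(b) For integers $q\ge1$, $\mathrm{Rad}_{qn}(K)\ge\sqrt{q/2}\,\mathrm{Rad}_n(K)$. Consequently, for $n\le n'$,*

$$\mathrm{Rad}_n(K)/n\le2\sqrt{n'/n}\ \mathrm{Rad}_{n'}(K)/n' .$$

*(c) Let $(k_i)$ and $(w_i)$ be trees of any common finite depth, with values in $K$ and $[0,1]$ respectively. For every $n\ge1$,*

$$\mathbb E\,M\Big(\sum_i\varepsilon_iw_ik_i\Big)\le\frac{\mathrm{Rad}_n(K)}n\Big(n-1+\mathbb E\sum_iw_i\Big).$$

*Proof:* Part (a) follows from convexity and subadditivity of $M$ and symmetry of the signs.

For (b), repeat each node of a depth-$n$ tree $q$ times. Choose the next node by the sign of the sum of these $q$ signs, breaking ties by the first of them. Conditional on all the block signs, each block sum has mean equal to its block sign times $\mathbb E|\varepsilon_1+\dots+\varepsilon_q|$. This factor is at least $\sqrt{q/2}$ by Khintchine's inequality, so Jensen's inequality gives the first claim. For the second, take $q=\lfloor n'/n\rfloor\ge n'/(2n)$.

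For (c), replace $w_i$ by $I_i=\mathbf 1\{U_i\le w_i\}$, with independent uniform $U_i\in[0,1]$. By Jensen's inequality this cannot decrease the left side. Define

$$W_0=M,\qquad W_{l+1}(u)=\sup_{k\in K}\tfrac12\big(W_l(u+k)+W_l(u-k)\big).$$

Then $W_l\ge M$ and $W_n(0)=\mathrm{Rad}_n(K)$.

Split the steps with $I_i=1$ into consecutive groups of $n$, the last possibly incomplete. Whether a group starts at step $i$ is decided before $\varepsilon_i$ is drawn. From that moment, let $l$ count the group's completed steps and let $u$ be their signed sum. The process $W_{n-l}(u)$ is a supermartingale starting at $\mathrm{Rad}_n(K)$. So the expectation of $M$ at the group's sum is at most $\mathrm{Rad}_n(K)$ times the probability that the group starts. The number of groups is at most $(n-1+\sum_iI_i)/n$, and subadditivity of $M$ finishes the proof. ∎

**Lemma 2.** *Let $s$ be a uniform sign. Suppose the oracle returns $z_s$ plus $\mathcal N(0,\sigma^2)$ noise along the line through $z_+$ and $z_-$. A learner makes an adaptively chosen number $N$ of calls. If $a$ is the posterior mean of $s$ afterwards, then*

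$$\mathbb E a^2\le\frac{\|z_+-z_-\|^2}{2\sigma^2}\,\mathbb EN .$$

*Proof:* We may assume $z_+\ne z_-$ and $\mathbb EN<\infty$. Let $P_\pm$ be the laws of the observations, with densities $p_\pm$. Then

$$\mathbb Ea^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le \mathrm{KL}(P_\pm\|P_\mp).$$

By Wald's identity, the divergence equals $\|z_+-z_-\|^2\,\mathbb E_\pm N/(2\sigma^2)$. Average the two bounds. ∎

We also use two published results.

*Covering* [3, Corollary 1 and Lemma 1]: On any $\mathcal X$-valued tree of depth $n$, there is a set of at most $(2en/\alpha)^{\mathrm{fat}_\alpha}$ real-valued trees such that each $f\in\mathcal F$, along each path, is uniformly within $\alpha$ of one of them. Also, for any $Q$ real-valued trees $(v_i)$ bounded in absolute value by $b$, we have $\mathbb E\max_v\sum_i\varepsilon_iv_i\le b\sqrt{2n\ln Q}$.

*Contraction* [2, Lemma 4]: Let $\mathcal G_1,\mathcal G_2$ be classes of $[-1,1]$-valued functions on a common set. Let $\theta(\cdot,\cdot,z)$ be $\kappa$-Lipschitz in the maximum norm for each $z$. Then the class of functions $z\mapsto\theta(g_1(z),g_2(z),z)$ has complexity at most

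$$C\kappa\log^{3/2}(2n)\,\big(\mathrm{Rad}_n(\mathcal G_1)+\mathrm{Rad}_n(\mathcal G_2)+1\big). \tag{3}$$

The cited lemma omits the added 1 and assumes that both complexities are at least 1. To get (3) for $n\ge8$, apply it to the classes $\{(g+c)/2:g\in\mathcal G_l,\ |c|\le\sqrt{8/n}\}$. For $n<8$, the complexity is at most $n\kappa$.

### B. Proof of Theorem 1

*Queries.* Level $j$ uses at most $338Lm2^j$ copies. The expected number per round is therefore at most $\sum_j338Lm2^jp_j=m$.

Each average in $\mathrm{Locate}(j)$ has mean squared error at most $(\delta_j/15)^2$. So it is within $2\delta_j/15$ of $z_t$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages are this close, except with probability $e^{-L/8}\le1/T$. On that event a qualifying point exists by density. Since any two majorities intersect, every qualifying point is within $\delta_j/3$ of $z_t$. Thus

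$$\mathbb P\big(\rho(\mathrm{Locate}(j),z_t)>\delta_j/3\big)\le1/T. \tag{4}$$

The vectors $u_t$ take countably many values, so the choice of $q_t$ is measurable.

*The potential.* Let $S=\sum_jp_j\lambda_j$, and write $\langle q,v\rangle=\sum_fq(f)v(f)$. The function $\Phi$ is convex and 1-Lipschitz in the supremum norm. We claim that

$$M(u)\le\Phi(u)\le M(u)+TS, \tag{5}$$

$$\Phi(u+v)+\Phi(u-v)\le2\Phi(u)+2\lambda_j\quad\text{for }v\in K_j/p_j, \tag{6}$$

$$\Phi(u+v)\ge\Phi(u)+\langle q[u],v\rangle-\eta\quad\text{for all bounded }v. \tag{7}$$

The one-leaf playout gives the left inequality in (5). For the right one, split the sum in (2) by level and apply Lemma 1(c) with $n=n_j$. After subtracting its charges, level $j$ contributes at most $\lambda_j(n_j-1)\le Tp_j\lambda_j$. For (6), attach nearly optimal playouts for $u\pm v$ to a root labeled $(j,p_jv)$. For (7), evaluate at $u+v$ the playout and leaf functions that define $q[u]$.

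*Estimated regret.* Let $\lambda(t)$ be the charge $\lambda_j$ of the level selected in round $t$, or zero if none is selected. Its conditional mean is $S$. By (6) and (7),

$$\Phi(u_{t+1})\le\Phi(u_t)-\langle q_t,v_t\rangle+2\lambda(t)+\eta .$$

Summing and using (5) gives

$$\mathbb E\Big[\sum_t\langle q_t,v_t\rangle+M\Big(-\sum_tv_t\Big)\Big]\le3TS+\eta T. \tag{8}$$

*Fluctuations.* Let $\mathbb E_t$ condition on everything up to and including the adversary's move in round $t$. Put $\bar v_t=\mathbb E_tv_t$, and let $v_t'$ be a conditionally independent copy of $v_t$. For any $u$ determined by the past, convexity and (6) give

$$\mathbb E_t\Phi\big(u+\tfrac12(v_t-\bar v_t)\big)\le\mathbb E_t\Phi\big(u+\tfrac12(v_t-v_t')\big)\le\tfrac12\mathbb E_t\big[\Phi(u+v_t)+\Phi(u-v_t)\big]\le\Phi(u)+S .$$

Iterating and using (5), we get $\mathbb E\,M(\sum_t(v_t-\bar v_t))\le4TS$. Together with (8), this yields

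$$\mathbb E\Big[\sum_t\langle q_t,\bar v_t\rangle+M\Big(-\sum_t\bar v_t\Big)\Big]\le7TS+\eta T. \tag{9}$$

*Bias.* Define the seminorm $\mathrm{osc}(u)=M(u)+M(-u)$. Every $k\in K$ satisfies $\mathrm{osc}(k)\le2\,\mathrm{Rad}_1(K)$.

Since $(\delta_j+\delta_{j-1})/3<\delta_j$, (4) shows that the test in step 4 fails with probability at most $2/T$. Removing the test therefore changes the contribution of each level to $\bar v_t$ by at most $8\,\mathrm{Rad}_1(G)/T$ in this seminorm. Without the tests, the expectations telescope to $\mathbb E_t\,g_{\mathrm{Locate}(J)}$. Using (4) again and $\delta_J\le r_1$,

$$\sum_t\mathrm{osc}(\bar v_t-g_{z_t})\le2T\,\mathrm{Rad}_1(D_{r_1})+8(J+1)\mathrm{Rad}_1(G)\le8(J+1)\Lambda_T .$$

Replacing $\bar v_t$ by $g_{z_t}$ in (9) costs at most this amount. Convexity of the loss gives $\ell(h_t(x_t),y_t)\le\langle q_t,g_{z_t}\rangle$. Hence the expected regret is at most $7TS+8(J+1)\Lambda_T+\eta T$.

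*Bounding $S$.* Put $n_j'=\lceil T2^{-j}\rceil$. Then $n_j\le n_j'\le Bn_j$ and $\delta_j\le r_{n_j'}$. By Lemma 1(b),

$$Tp_j\lambda_j=\frac T{n_j}\mathrm{Rad}_{n_j}(K_j)\le2\sqrt B\,\frac T{n_j'}\mathrm{Rad}_{n_j'}(K_j)\le2\sqrt B\,\Lambda_T .$$

Summing over $j$ proves the regret bound. Letting $\eta\to0$ gives the bound on $R_T$. ∎

### C. Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, first let the adversary follow an instance tree using independent uniform labels. Every learner has expected loss $T/2$, so

$$R_T\ge\tfrac12\mathrm{Rad}_T(\mathcal F)=\mathrm{Rad}_T(G). \tag{10}$$

If $8n>T$, Lemma 1(a) and (10) give $(T/n)\mathrm{Rad}_n(D_{r_n})\le16R_T$. Now fix a learner and an $n$ with $8n\le T$. Put $D=D_{r_n}$ and $b=\lfloor T/(8n)\rfloor\ge T/(16n)$.

Given $\eta>0$, choose a tree of depth $8n$ with nodes

$$k_i(f)=\tfrac12\big(f(x_i^+)-f(x_i^-)\big),\qquad\|x_i^+-x_i^-\|\le r_n,$$

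and a function $f_\varepsilon\in\mathcal F$ for each path, such that

$$\mathbb E\sum_i\varepsilon_ik_i(f_\varepsilon)\ge\mathrm{Rad}_{8n}(D)-\eta\ge2\,\mathrm{Rad}_n(D)-\eta. \tag{11}$$

The second inequality is Lemma 1(b).

*The adversary.* It draws $\varepsilon$ uniformly and plays $8n$ blocks of $b$ rounds. For a round $t$ in block $i$, let $\mathcal O_t$ be the σ-field generated by the learner's random seed, the signs $\varepsilon_{<i}$, and the labels and copies of all rounds before $t$. Put $\mu_t=\mathbb E[\varepsilon_i\mid\mathcal O_t]$. The learner's query rule cancels in Bayes' formula, so the adversary can compute $\mu_t$ without the seed.

Given the past and $\varepsilon$, the adversary draws a sign $s_t$ with mean $(\varepsilon_i-\mu_t)/2$ and an independent uniform label $y_t$. It sets $x_t=x_i^+$ if $s_ty_t=1$, and $x_t=x_i^-$ otherwise. The noise is $\mathcal N(0,\sigma^2)$ along the line through $x_i^\pm$, or zero if these coincide. Leftover rounds have a fixed instance and fresh uniform labels, and contribute zero expected regret against $f_\varepsilon$.

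*The learner has no advantage.* For any function $h$,

$$y_th(x_t)=y_t\,\frac{h(x_i^+)+h(x_i^-)}2+s_t\,\frac{h(x_i^+)-h(x_i^-)}2. \tag{12}$$

Given $\mathcal O_t$, both $y_t$ and $s_t$ have mean zero, while $h_t$ and $x_i^\pm$ are determined. Hence $\mathbb E[y_th_t(x_t)]=0$.

*The comparator's advantage.* Write $\mathbb E[k_i(f_\varepsilon)\mid\varepsilon_{\le i}]=\xi_i+\varepsilon_i\zeta_i$, where $\xi_i,\zeta_i$ depend only on $\varepsilon_{<i}$. The later signs $\varepsilon_{>i}$ are independent of $(\varepsilon_i,\mathcal O_t)$. By (12),

$$\mathbb E[y_tf_\varepsilon(x_t)]=\tfrac12\mathbb E\big[(\varepsilon_i-\mu_t)(\xi_i+\varepsilon_i\zeta_i)\big]=\tfrac12\mathbb E\big[\zeta_i(1-\mu_t^2)\big].$$

Define the $[0,1]$-valued tree

$$w_i=\frac1b\sum_{t\in\text{block }i}\mathbb E[\mu_t^2\mid\varepsilon_{<i}].$$

The expected regret is then at least

$$\frac b4\sum_i\mathbb E[\zeta_i(1-w_i)]=\frac b4\Big(\mathbb E\sum_i\varepsilon_ik_i(f_\varepsilon)-\mathbb E\sum_i\varepsilon_iw_ik_i(f_\varepsilon)\Big). \tag{13}$$

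*What the queries reveal.* Within block $i$, $\mu_t$ is a martingale starting at zero. Given $\mathcal O_t$, the sign $s_t$ is uniform and $\mathbb E[\varepsilon_is_t\mid\mathcal O_t]=(1-\mu_t^2)/2$. Therefore

$$\mathbb E[\varepsilon_i\mid\mathcal O_t,s_t]=\mu_t+s_t(1-\mu_t^2)/2 .$$

Given $(\mathcal O_t,s_t)$, the label and copies of round $t$ are independent of $\varepsilon_i$. So the martingale's next increment is $a_t(1-\mu_t^2)/2$, where $a_t$ is the posterior mean of $s_t$ after the round.

Lemma 2, applied conditionally on $\mathcal O_t$ and $y_t$, bounds the expected square of this increment by $r_n^2\,\mathbb EN_t/(8\sigma^2)$. Martingale increments are orthogonal, so $\mathbb Ew_i$ is at most the sum of these bounds over block $i$. Hence

$$\mathbb E\sum_iw_i\le\frac{r_n^2\,mT}{8\sigma^2}=\frac n8 .$$

By Lemma 1(c), the subtracted term in (13) is at most $\frac98\mathrm{Rad}_n(D)$. Combining this with (11) and letting $\eta\to0$,

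$$R_T\ge\frac{7b}{32}\mathrm{Rad}_n(D)\ge\frac7{512}\cdot\frac Tn\,\mathrm{Rad}_n(D_{r_n}).$$

With (10), this gives $\Lambda_T\le(1+512/7)R_T\le75R_T$. ∎

### D. Proof of Theorem 3

*Upper bound.* Every element of $D_r$ is bounded in absolute value by $2r$. Given a tree of pairs of examples, cover $\mathcal F$ at scale $\alpha$ on each of its two instance trees. This gives a $2\alpha$-cover of the loss increments by at most $(2en/\alpha)^{2\,\mathrm{fat}_\alpha}$ trees, which we clip to $[-2r,2r]$. The bound for finitely many trees gives, for $1/T\le\alpha\le3$,

$$\frac Tn\mathrm{Rad}_n(D_{r_n})\le2\alpha T+4\sigma\sqrt{\frac{T\,\mathrm{fat}_\alpha\ln(2eT^2)}m}.$$

Restricting the infimum in $\Gamma_T$ to this range raises it by at most 1, since $\mathrm{fat}_\alpha$ is nonincreasing and vanishes for $\alpha>2$. By (3), $\mathrm{Rad}_T(G)\le C(\mathrm{Rad}_T(\mathcal F)+1)\log^{3/2}T$. Theorem 1 completes the upper bound.

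For the lower bound, we need a shattered tree on which the function values are known approximately. The next lemma is a variant of the counting arguments behind the covering bounds of [3] and the gapped dimension of Jia, Polyanskiy and Rakhlin [17].

Partition $[-1,1]$ into $Q=\lceil16/\alpha\rceil$ intervals, called cells, of length at most $\alpha/8$. Consider trees whose nodes carry an instance $x_i$ and two cells $I_i^-,I_i^+$. Let $y_i^-$ be the left endpoint of $I_i^-$, and $y_i^+$ the right endpoint of $I_i^+$. Call the tree *tight* for a set of functions if $y_i^+-y_i^-\ge\alpha$ at every node, and every path has a function $f_\varepsilon$ in the set with $f_\varepsilon(x_i)\in I_i^{\varepsilon_i}$ for all $i$.

**Lemma 3.** *If $\mathcal F$ $\alpha$-shatters a tree of depth $d\ge1$, it has a tight tree of some depth $n$ with $d/\log_2(1+dQ)\le n\le d$.*

*Proof:* Attach a shattering function to each leaf. We show by induction on $d$ that a set of leaves whose functions have no tight tree of depth $n+1$ has size at most $H(d,n)=\sum_{l=0}^n\binom dlQ^l$. Here $H(d,-1)=0$, and the case $d=0$ is immediate.

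Partition the leaves on each side of the root according to the cell containing their function's value at the root. If a left part and a right part both had tight trees of depth $n$, joining them would give one of depth $n+1$. So on one side, no part has a tight tree of depth $n$. The size is therefore at most $QH(d-1,n-1)+H(d-1,n)=H(d,n)$.

Now take all the leaves, and let $n$ be the largest depth of a tight tree for their functions. Then $2^n\le2^d\le H(d,n)\le(1+dQ)^n$. ∎

*Lower bound.* Uniform $\pm1$ labels give $R_T\ge\mathrm{Rad}_T(\mathcal F)$, as in (10). We claim that for every $\alpha\ge1/T$,

$$R_T\ge\frac c{\sqrt{\log T}}\min\Big\{\alpha T,\ \sigma\sqrt{T\,\mathrm{fat}_\alpha/m}\Big\}. \tag{14}$$

This is trivial if $\mathrm{fat}_\alpha=0$. If $\mathrm{fat}_\alpha\ge T$, it follows from $\mathrm{Rad}_T(\mathcal F)\ge\alpha T/2$. Otherwise, Lemma 3 gives a tight tree of depth $n$ with $\mathrm{fat}_\alpha/(C\log T)\le n\le T$. Set

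$$\Delta=\min\Big\{\frac\alpha2,\ \frac\sigma4\sqrt{\frac n{mT}}\Big\},\qquad\gamma_i=y_i^+-y_i^-,\qquad\theta_i=\frac\Delta{\gamma_i}\le\frac12 .$$

The adversary draws a uniform path and plays $n$ blocks of length $\lfloor T/n\rfloor$. In block $i$, the instance is $x_i$ and the label is $y_i^{s_t}$, where the signs $s_t$ are conditionally independent with mean $\varepsilon_i\theta_i$. Leftover rounds have uniform $\pm1$ labels. All of this can be drawn before play begins.

Clipping a prediction to $[y_i^-,y_i^+]$ cannot increase its loss. Given $\varepsilon$, a prediction $a$ in this interval has expected loss

$$\gamma_i/2-\varepsilon_i\theta_i\big(a-(y_i^++y_i^-)/2\big).$$

For $a=f_\varepsilon(x_i)$, this is at most $\gamma_i/2-3\Delta/8$. Let $\mu_t$ be the posterior mean of $\varepsilon_i$ given $\varepsilon_{<i}$ and the learner's history. The learner's conditional expected loss is at least $\gamma_i/2-\Delta|\mu_t|/2$. Round $t$ therefore contributes expected regret at least $\Delta(3/8-\mathbb E|\mu_t|/2)$.

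To bound $\mu_t$, fix a round of block $i$ and its history. Let $P_\pm$ be the law of the round's observations when $\varepsilon_i=\pm1$, and $P_0$ their law when $s_t$ is uniform. Then $dP_\pm/dP_0=1\pm\theta_ia_t$, where $a_t$ is the posterior mean of $s_t$ under $P_0$. By Lemma 2 and $P_0\le2P_\pm$,

$$\mathrm{KL}(P_\pm\|P_0)\le\theta_i^2\,\mathbb E_0a_t^2\le\frac{\Delta^2}{2\sigma^2}\mathbb E_0N_t\le\frac{\Delta^2}{\sigma^2}\mathbb E_\pm N_t .$$

Conditional on $\varepsilon_{<i}$ and the history before the block, $\mathbb E|\mu_t|$ is at most the total variation distance between the block's observation laws for the two values of $\varepsilon_i$. Compare each with the law for uniform $s_t$, using the chain rule and Pinsker's inequality. Jensen's inequality then gives

$$\mathbb E|\mu_t|\le(\Delta/\sigma)\sqrt{2\bar N_i},$$

where $\bar N_i$ is the expected number of calls in block $i$. The average of this bound over blocks is at most $(\Delta/\sigma)\sqrt{2mT/n}<1/2$. The blocks cover at least $T/2$ rounds, so $R_T\ge\Delta T/16$. This proves (14).

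Finally, let $A$ be the supremum over $\alpha\ge1/T$ of the minimum in (14). Whenever $\alpha>\max\{A,1\}/T$, the second entry of that minimum is at most $A$. So the infimum in $\Gamma_T$ is at most $2A+1$, and the theorem follows. ∎

### E. Proof of Corollary 2

The noise-free classification regret is of order $\mathrm{Rad}_T(\mathcal F)$ [2]. For the noisy regret we estimate (1), with $r_n\asymp\sqrt{n/T}$. Write $V_n=\mathrm{Rad}_n(D_{r_n})$ for the classification loss.

*Kernels.* Orthogonality of martingale increments gives $\mathrm{Rad}_n(\mathcal F)\le\sqrt n$ and $V_n\le\omega(r_n)\sqrt n/2$. Repeating one instance gives $\mathrm{Rad}_n(\mathcal F)\ge\sqrt{n/2}$. Convexity of $\mathcal X$ makes $\omega$ subadditive. Thus $\omega(r_n)\le2\sqrt n\,\omega(r_1)$ and $\omega(r_1)\asymp\omega(T^{-1/2})\gtrsim T^{-1/2}$. Hence $\Lambda_T=O(T\omega(r_1))$.

Conversely, choose $x,x'$ within distance $r_1$ whose feature distance $e$ is at least $\omega(r_1)/2$. The unit vector along $\Psi(x)-\Psi(x')$ defines $f$ with $f(x)=-f(x')=e/2$. The pair $\pm f$ gives $V_1\ge\omega(r_1)/4$.

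*Hölder classes.* We use a smooth, compactly supported wavelet expansion [18]. Each $f$ is a uniformly convergent sum $\sum_{j\ge0}\sum_kc_{jk}\psi_{jk}$ with $|c_{jk}|\le C2^{-j\beta}$. At level $j$ there are $O(2^{jd})$ functions, bounded by 1 and $O(2^j)$-Lipschitz, and $O(1)$ of them are nonzero at any point. On a tree of pairs at distance at most $r_n$, the triangle and Cauchy–Schwarz inequalities give

$$\sum_k\mathbb E\Big|\sum_{i\le n}\varepsilon_i\big(\psi_{jk}(x_i)-\psi_{jk}(x_i')\big)\Big|\le C\min\{n,\ 2^{jd/2}\,2^jr_n\sqrt n\}.$$

Therefore

$$\frac TnV_n\le CT\sum_{j\ge0}2^{-j\beta}\min\{1,\ 2^{j(d+2)/2}T^{-1/2}\}=\tilde O\big(T^{\max\{1/2,\,1-\beta/(d+2)\}}\big).$$

The same calculation without differences bounds $\mathrm{Rad}_T(\mathcal F)$, with $d$ in place of $d+2$.

For the lower bound, split the cube into $n=q^d$ equal cubes, where $q=\lfloor T^{1/(d+2)}\rfloor$. At each center $x_i$ place a smooth bump of radius $h=\min\{r_n,1/(2q)\}\asymp1/q$ and height $ch^\beta$. Take $x_i'$ on its boundary. For small $c$, all signed sums of the bumps lie in $\mathcal F$, so $(T/n)V_n\gtrsim Th^\beta$. For the $\sqrt T$ term, take $n=1$, two points at distance of order $T^{-1/2}$, and affine functions $\pm f$ of small constant slope vanishing at their midpoint. The noise-free lower bound follows similarly from $\Theta(T)$ bumps and from constant functions.

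*Networks.* The zero function is a unit, so taking the absolutely convex hull at most doubles each complexity. By (3), $\mathrm{Rad}_n(\mathcal F)=\tilde O(\sqrt n)$, and repeating one instance gives $\Omega(\sqrt n)$.

For ReLU, $V_n\le\min\{nr_n,\tilde O(\sqrt n)\}$, whence $\Lambda_T=\tilde O(T^{3/4})$. Conversely, take $n=\lfloor\sqrt T\rfloor$ and $h=\min\{r_n,1/(2\sqrt n)\}$. With orthonormal $e_0,\dots,e_n$, set

$$x_i'=\frac{e_i}2,\qquad x_i=x_i'+he_0,\qquad w_\varepsilon=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_ie_i\Big).$$

The increment of this unit is $h/\sqrt2$ if $\varepsilon_i=1$, and zero otherwise. Thus $(T/n)V_n\gtrsim Th\asymp T^{3/4}$.

For tanh, an increment over distance at most $r$ equals $r\,\theta(\langle w,x'\rangle,\langle w,x-x'\rangle/r)$, where $\theta(a,b)=(\tanh(a+rb)-\tanh a)/r$. This function is $O(1)$-Lipschitz on $[-1,1]^2$. So (3) gives $V_n=\tilde O(r_n\sqrt n)$ and $\Lambda_T=\tilde O(\sqrt T)$. The points $0$ and $\min\{r_1,1\}e_1$, with $w=\pm e_1$, give $TV_1\gtrsim\sqrt T$.

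*Smooth losses, upper bound.* Let $\omega_{\mathcal F}$ be the common modulus of continuity of $\mathcal F$, and put $\nu=\omega_{\mathcal F}(r_n)$. Apply (3) to

$$\theta(a,b)=\frac{\phi(y(a+\nu b))-\phi(ya)}\nu,\qquad a=f(x'),\quad b=\frac{f(x)-f(x')}\nu .$$

The increments of the $\phi$-loss then have complexity $\tilde O\big(V_n+\nu(\mathrm{Rad}_n(\mathcal F)+1)\big)$. Also, $\mathrm{Rad}_T(G)=\tilde O(\mathrm{Rad}_T(\mathcal F)+1)$.

It remains to bound $(T/n)\,\nu\,(\mathrm{Rad}_n(\mathcal F)+1)$. For kernels it is $O(T\omega(r_1))$. For the other classes, $\nu=O(r_n^{\min\{\beta,1\}})$, taking $\beta=1$ for networks. Up to logarithms, the resulting bound is a power of $n$, so it is largest at $n=1$ or $n=T$. Its values there are $T^{1-\min\{\beta,1\}/2}$ and the noise-free rate. Neither exceeds the claimed rate, and Theorem 1 applies.

*Smooth losses, lower bound.* Each noisy lower bound above has the form $\Omega(aT)$, with $a=O(1)$. It uses a subclass $\mathcal F'$ whose values are $O(a)$ on the instances used. For $0<\lambda\le1$, the class $\lambda\mathcal F'$ lies in $\mathcal F$. By Theorem 2, it has classification regret at least $c\lambda aT$ on those instances. Convexity and Taylor's theorem give

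$$\phi(yh(x))-\phi(yf(x))\ge|\phi'(0)|\,y\big(f(x)-h(x)\big)-Cf(x)^2 .$$

The regret under $\phi$ is thus at least $c'\lambda aT-C'\lambda^2a^2T$. A sufficiently small constant $\lambda$ makes this $\Omega(aT)$. ∎

## References

[1] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Online learning of noisy data," *IEEE Trans. Inf. Theory*, 2011.

[2] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning via sequential complexities," *J. Mach. Learn. Res.*, 2015.

[3] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probab. Theory Related Fields*, 2015.

[4] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

[5] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning: Stochastic and constrained adversaries," arXiv:1104.5070.

[6] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

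[7] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.

[8] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[9] Y. Hu, X. Chen, and N. He, "On the bias-variance-cost tradeoff of stochastic optimization," *NeurIPS*, 2021.

[10] Y. Liu, "Replication counts for estimating a distribution of means," arXiv:2612.50815.

[11] S. P. Nguyen, "Where curvature matters in adaptive estimation of nested expectations," arXiv:2612.50848.

[12] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, 1975.

[13] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," *NIPS*, 2011.

[14] A. Rakhlin, O. Shamir, and K. Sridharan, "Relax and randomize: From value to algorithms," *NIPS*, 2012.

[15] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, 1985.

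[16] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, 2016.

[17] Z. Jia, Y. Polyanskiy, and A. Rakhlin, "A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity," arXiv:2509.20618.

[18] Y. Meyer, *Wavelets and Operators*. Cambridge University Press, 1992.
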